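\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title{Quantum Bertrand duopoly with local measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the two quantum Bertrand duopolies of Fr\c{a}ckiewicz and S\l adkowski when each firm may measure its half of the entangled state before choosing its move. The rule that turns moves into prices is unchanged. In the Li--Du--Massar scheme, the firms can divide the monopoly profit equally in a Nash equilibrium if and only if $\sinh\gamma\geqslant1$, and then they can divide it in any proportion. For $0<\sinh\gamma<1$, the attainable proportions form a Cantor set of dimension $\ln2/\ln\coth^2\gamma$. We also find the payoffs of all equilibria in which nothing is sold below cost, a condition that is automatic for zero cost. The gaps of the Cantor set are bridged by arcs of hyperbolas, and the best symmetric equilibrium of this kind yields the fraction $\tanh2\gamma$ of the monopoly profit. For the partially entangled two-qubit scheme we find all equilibrium payoffs, without that condition.
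\end{abstract}

\section{Introduction}
Quantum game theory asks how strategic behavior changes when the players act on a shared quantum system \cite{meyer,ewl}. For oligopolies, the standard framework is the scheme of Li, Du and Massar \cite{ldm}, in which two firms displace the two modes of a squeezed state with entanglement parameter $\gamma$. It has been applied to quantity competition \cite{ldm}, to price competition with differentiated products \cite{lokiang2}, and to capacity constraints \cite{sekiguchi}. Price competition in a homogeneous product has responded less to entanglement. Lo and Kiang \cite{lokiang} found that the Bertrand paradox survives any finite entanglement in their version of the scheme. Fr\c{a}ckiewicz and S\l adkowski \cite{fs} listed the pure equilibria, both for the Li--Du--Massar scheme and for a two-qubit scheme. They discovered equilibria in which one firm takes the whole monopoly profit. However, both firms earn something only if the two qubits are maximally entangled.

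Our question comes from this list. It contains an equilibrium that makes firm~1 a monopolist and another that does so for firm~2. To share the profit, the firms need only a random way of deciding whose turn it is. They already hold an entangled state, but the scheme does not let them look at it. Which divisions of the profit become equilibria if they may measure it?

Several ingredients of this question are known. Restrictions on local strategies can decide the outcome of a quantum game \cite{bh}, and entanglement can serve as a coordination device \cite{hh}. Equilibria in which players measure a shared state were studied in \cite{zhang,deckelbaum,weizhang}. They induce correlated equilibria, so under the classical price rule they give no profit, by a theorem of Jann and Schottm\"uller \cite{js}. Closest to our argument is the work of Chen et al.\ \cite{chen} on the distributions that local measurements can produce from a given pure state. They show, in finite dimension, that a perfectly correlated fair coin can be produced exactly when some of the squared Schmidt coefficients sum to $1/2$. For general distributions they give a reformulation by matrix factorizations and several necessary conditions.

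We have two aims. The first is to reduce the equilibrium problem to a problem about two measurement outcomes that never occur together. The reduction covers all equilibria of the partially entangled two-qubit scheme, and those equilibria of the Li--Du--Massar scheme in which nothing is sold below cost. The latter include every equilibrium that yields the full monopoly profit. The second aim is to solve the reduced problem exactly. This shows that a finite amount of entanglement suffices for perfect collusion, and it gives closed formulas below the threshold.

\section{Quantum Bertrand duopoly problem}
We first recall the games of \cite{fs}. Two firms have marginal cost $c$ and face the demand $\max\{a-p,0\}$, where $0\leqslant c<a$. The cheaper firm serves the market, and a tie divides it equally. Firm $j$ chooses $x_j\in[0,\infty)$. In the Li--Du--Massar scheme, with $\gamma>0$, the prices are
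\begin{equation}\label{ldmprice}
p_1=x_1\cosh\gamma+x_2\sinh\gamma,\qquad p_2=x_2\cosh\gamma+x_1\sinh\gamma.
\end{equation}
In the two-qubit scheme, for which we always assume $0<\gamma<\pi/4$, they are
\begin{equation}\label{qubitprice}
p_1=x_1\cos^2\gamma+x_2\sin^2\gamma,\qquad p_2=x_2\cos^2\gamma+x_1\sin^2\gamma.
\end{equation}

A change of variables lets us treat both games together. In case (\ref{ldmprice}), put $s_j=(\e^\gamma x_j-c)/(a-c)$ and $\theta=\e^{-\gamma}\sinh\gamma$. In case (\ref{qubitprice}), put $s_j=(x_j-c)/(a-c)$ and $\theta=\sin^2\gamma$. We call $s_j\in\Omega=[-c/(a-c),\infty)$ the \emph{bid} of firm $j$. In both cases $0<\theta<1/2$ and $(p_1-c)/(a-c)=(1-\theta)s_1+\theta s_2$.

We measure payoffs in units of the monopoly profit $(a-c)^2/4$. With $f(r)=4r\max\{1-r,0\}$, a firm that bids $s$ against $s'$ obtains
\begin{equation}\label{v}
v(s,s')=\begin{cases}f((1-\theta)s+\theta s')&\text{if } s<s',\\ \frac12f(s)&\text{if } s=s',\\ 0&\text{if } s>s'.\end{cases}
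\end{equation}
The function $v$ is bounded, $v(s,s')+v(s',s)\leqslant1$, and
\begin{equation}\label{signs}
v\leqslant1,\qquad v(1,s')=0,\qquad v(s,s')\geqslant0\ \text{ if } s\geqslant0,\qquad v(s,s')\leqslant0\ \text{ if } s'\leqslant0.
\end{equation}
The equilibria in Tables 1 and 2 of \cite{fs} include the bid profiles
\begin{equation}\label{three}
(0,0),\qquad \left(0,\tfrac1{2\theta}\right),\qquad\left(\tfrac1{2\theta},0\right),
\end{equation}
with payoffs $(0,0)$, $(1,0)$ and $(0,1)$, respectively.

\section{Quantum Bertrand duopoly with local measurements}
We begin with the part of the analysis that is common to both schemes. We then apply it to each scheme in turn.

\subsection{Measurement strategies}
In the Li--Du--Massar scheme, firm $j$ receives one mode of
\[
|\Psi\rangle=\hat J(\gamma)|0\rangle|0\rangle,\qquad \hat J(\gamma)=\e^{-\gamma(\hat a_1^\dag\hat a_2^\dag-\hat a_1\hat a_2)},
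\]
applies a displacement $\hat D_j(x_j)$ and returns the mode. The referee applies $\hat J(\gamma)^\dag$. The prices are the mean values of the quadratures $\hat X_1,\hat X_2$ in the resulting state, so the readout is taken to be noiseless.

We keep this referee. We let firm $j$ measure its mode, choose $x_j$ according to the result, and return the state $\hat D_j(x_j)|0\rangle$. Since $\hat J\hat X_1\hat J^\dag=\hat X_1\cosh\gamma+\hat X_2\sinh\gamma$, and likewise for $\hat X_2$, the prices in each run are again given by (\ref{ldmprice}). In the two-qubit scheme we give the firms a copy of its state $|\Psi\rangle=\cos\gamma|00\rangle+i\sin\gamma|11\rangle$ to measure, and we keep (\ref{qubitprice}).

After the same change of phases in both local bases, we have
\begin{equation}\label{schmidt}
|\Psi\rangle=\sum_n\sqrt{\lambda_n}\,|n\rangle|n\rangle,\qquad\lambda_0>\lambda_1>\cdots>0.
\end{equation}
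In the first scheme $\lambda_n=(1-t)t^n$ for $n\geqslant0$, where $t=\tanh^2\gamma$. In the second, $\lambda_0=\cos^2\gamma$ and $\lambda_1=\sin^2\gamma$.

Formally, a strategy of firm $j$ is any positive operator-valued measure $E_j$ on the Borel sets of $\Omega$. The law $\mu$ of the bids is determined by $\mu(I\times I')=\langle\Psi|E_1(I)\otimes E_2(I')|\Psi\rangle$, and the payoffs are
\[
w_1=\int v(s_1,s_2)\,d\mu,\qquad w_2=\int v(s_2,s_1)\,d\mu.
\]
The pure and mixed strategies of the original game are those for which every $E_j(I)$ is a multiple of the identity. By an equilibrium we mean a Nash equilibrium with all strategies allowed as deviations. By (\ref{signs}), its payoffs are nonnegative.

We call an equilibrium \emph{efficient} if $w_1+w_2=1$, and \emph{symmetric} if $E_1=E_2$. We call it \emph{loss-free} if, with probability one, neither firm has a negative profit. Every equilibrium is loss-free when $c=0$. For any $c$, an efficient equilibrium is loss-free, since the good is then almost surely sold at the monopoly price.

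\subsubsection*{Exclusive outcomes}
Let us call operators $0\leqslant A,B\leqslant\id$ \emph{exclusive} if $\langle\Psi|A\otimes B|\Psi\rangle=0$. We write $\langle A\rangle=\langle\Psi|A\otimes\id|\Psi\rangle$ and $\langle B\rangle=\langle\Psi|\id\otimes B|\Psi\rangle$. Our first task is to find all pairs $(\langle B\rangle,\langle A\rangle)$ for exclusive $A$ and $B$.

For a set $S$ of indices let $\lambda(S)=\sum_{n\in S}\lambda_n$. A \emph{split} is a point $(\lambda(S),1-\lambda(S))$. An \emph{arc of level $n$} is a curve
\begin{equation}\label{arc}
\left(\lambda(S_1)+z,\ \lambda(S_2)+\frac{\lambda_n\lambda_{n+1}}z\right),\qquad\lambda_{n+1}\leqslant z\leqslant\lambda_n,
\end{equation}
where $S_1,S_2$ partition the indices other than $n$ and $n+1$. Both ends of an arc are splits. Let $\mathcal R$ be the set of nonnegative pairs that are coordinatewise at most some split or some point of an arc.

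The splits form a compact set, and so does the union of the arcs of any fixed level. The diameters of the arcs tend to zero as the level grows. Hence $\mathcal R$ is compact. We show in three steps that it is the set we are looking for.

\begin{enumerate}
\item \emph{Every point of $\mathcal R$ is attained.} For a point (\ref{arc}), choose $\omega$ with $z=\lambda_n\cos^2\omega+\lambda_{n+1}\sin^2\omega$ and define the unit vectors
\begin{align*}
|\phi\rangle&=\cos\omega\,|n\rangle+\sin\omega\,|n+1\rangle,\\
|\chi\rangle&=z^{-1/2}\bigl(\sqrt{\lambda_{n+1}}\sin\omega\,|n\rangle-\sqrt{\lambda_n}\cos\omega\,|n+1\rangle\bigr).
\end{align*}
Then $|\chi\rangle|\phi\rangle$ is orthogonal to $|\Psi\rangle$, as in Hardy's argument \cite{hardy}. The outcomes $\phi$ and $\chi$ have probabilities $z$ and $\lambda_n\lambda_{n+1}/z$. Thus
\begin{equation}\label{AB}
A=|\chi\rangle\langle\chi|+\sum_{k\in S_2}|k\rangle\langle k|,\qquad B=|\phi\rangle\langle\phi|+\sum_{k\in S_1}|k\rangle\langle k|
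\end{equation}
are exclusive and give (\ref{arc}). A split is given by $B=\sum_{k\in S}|k\rangle\langle k|$ and $A=\sum_{k\notin S}|k\rangle\langle k|$. Multiplying $A$ and $B$ by numbers in $[0,1]$ gives the rest of $\mathcal R$.

\item \emph{A product inequality.} We identify a bipartite vector with its matrix of coefficients. If $|\Psi\rangle$ has matrix $M$, then $(A\otimes B)|\Psi\rangle$ has matrix $AMB^T$. The nonzero singular values of $M$ are the numbers $\sqrt{\lambda_n}$, also after the local spaces are embedded in larger ones. We write $\|\cdot\|$ for the Hilbert--Schmidt norm.

Let $P,Q$ be orthogonal projections with $PMQ=0$. Let $\alpha_0\geqslant\alpha_1\geqslant\cdots$ be the nonzero eigenvalues of $QM^\dag MQ$, and $\beta_0\geqslant\beta_1\geqslant\cdots$ those of $PMM^\dag P$. We claim the following inequality of Weyl--Horn type:
\begin{equation}\label{product}
\alpha_0\cdots\alpha_{k-1}\,\beta_0\cdots\beta_{l-1}\leqslant\lambda_0\cdots\lambda_{k+l-1}.
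\end{equation}
Take corresponding orthonormal eigenvectors $e_i\in\ran Q$ for $i<k$ and $g_j\in\ran P$ for $j<l$. Put $e_i'=Me_i/\sqrt{\alpha_i}$ and $g_j'=M^\dag g_j/\sqrt{\beta_j}$. Since $\langle g_j|M|e_i\rangle=0$, both systems $(e_i,g_j')$ and $(e_i',g_j)$ are orthonormal. The compression of $M$ from the first system to the second is a triangular matrix with diagonal entries $\sqrt{\alpha_i}$ and $\sqrt{\beta_j}$. The singular values of a compression are at most the corresponding ones of $M$. Taking the determinant gives (\ref{product}), and shows that $k+l$ does not exceed the rank of $M$.

\item \emph{No other point is attained.} We claim that
\begin{equation}\label{upper}
PMQ=0\quad\Longrightarrow\quad\bigl(\|MQ\|^2,\|PM\|^2\bigr)\in\mathcal R.
\end{equation}
This pair equals $(\sum\alpha_i,\sum\beta_j)$. If a coordinate vanishes, the claim holds because $(1,0)$ and $(0,1)$ are splits. Otherwise, as $\mathcal R$ is closed, it suffices to consider partial sums with $k\geqslant1$ and $l\geqslant1$ terms.

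Let $m=k+l$, and let $\xi\in\mathbb R^m$ list the logarithms of these $\alpha_i$ and $\beta_j$. By (\ref{product}), applied to all smaller values of $k$ and $l$ as well, $\xi$ is weakly majorized by $(\ln\lambda_0,\dots,\ln\lambda_{m-1})$. Let $\Delta$ be the convex hull of the permutations of the latter vector. A weakly majorized vector lies coordinatewise below a majorized one, and the majorized vectors form $\Delta$ \cite{moa}. Hence $\xi\leqslant\xi'$ for some $\xi'\in\Delta$.

For $\eta\in\mathbb R^m$, let $F_1(\eta)$ be the sum of $\e^{\eta_i}$ over the first $k$ coordinates, and $F_2(\eta)$ the sum over the others. Both functions are convex. On the hyperplane $H$ through $\xi'$ orthogonal to $\nabla F_1(\xi')$ we have $F_1\geqslant F_1(\xi')$. The maximum of $F_2$ on the polytope $\Delta\cap H$ is attained at a vertex $\eta$. Therefore
\[
F_1(\eta)\geqslant F_1(\xi),\qquad F_2(\eta)\geqslant F_2(\xi).
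\]
A vertex of $\Delta\cap H$ lies on an edge of $\Delta$. The ends of an edge of $\Delta$ differ by an exchange of two consecutive values $\ln\lambda_n$ and $\ln\lambda_{n+1}$. Indeed, by the rearrangement inequality, a linear functional is maximal at exactly two vertices only if exactly one pair of its coefficients coincide, and that pair receives consecutive values.

So the numbers $\e^{\eta_i}$ are some $z\in[\lambda_{n+1},\lambda_n]$, the number $\lambda_n\lambda_{n+1}/z$, and the remaining $\lambda_j$ with $j<m$. If the first two are counted in different sums, then $(F_1(\eta),F_2(\eta))$ lies below a point (\ref{arc}). If they are counted in the same sum, it lies below a split, because $z+\lambda_n\lambda_{n+1}/z\leqslant\lambda_n+\lambda_{n+1}$. This proves (\ref{upper}).
\end{enumerate}
If $A$ and $B$ are exclusive, the support projections $P$ of $A$ and $Q$ of $B^T$ satisfy $PMQ=0$, $\langle B\rangle\leqslant\|MQ\|^2$ and $\langle A\rangle\leqslant\|PM\|^2$. We have thus proved the following.

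\begin{lemma}\label{exclusive}
For a state of the form (\ref{schmidt}), the pairs $(\langle B\rangle,\langle A\rangle)$ with exclusive $A$ and $B$ form exactly the set $\mathcal R$.
\end{lemma}

\subsubsection*{Nash equilibrium analysis}
Every exclusive pair gives an equilibrium. Let the firms use
\begin{equation}\label{strategy}
E_1\bigl(\{\tfrac1{2\theta}\}\bigr)=A,\quad E_1(\{0\})=\id-A,\qquad E_2\bigl(\{\tfrac1{2\theta}\}\bigr)=B,\quad E_2(\{0\})=\id-B.
\end{equation}
Only the profiles (\ref{three}) occur, so there are no losses and $(w_1,w_2)=(\langle B\rangle,\langle A\rangle)$. By (\ref{signs}), a firm cannot earn more than the probability that its rival's bid is positive. This probability does not depend on the firm's own strategy. Hence (\ref{strategy}) is a loss-free equilibrium.

Conversely, let $(E_1,E_2)$ be any equilibrium. Only the last of the following three steps assumes that it is loss-free.

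\begin{enumerate}
\item \emph{Positive bids earn nothing.} Suppose that firm 1 replaces every bid $s_1>1/2$ by $1/2$. The old and the new bid both earn a nonnegative amount. Wherever the old bid earned a positive amount, the new one earns strictly more, since $f$ is strictly decreasing on $[1/2,1]$. So the bids $s_1>1/2$ earn zero almost surely. Replacing them by $0$ instead would earn a positive amount for $0<s_2<1/\theta$, and zero otherwise. The same holds for firm 2, and so
\begin{equation}\label{null}
\mu\bigl(s_1>\tfrac12,\ 0<s_2<\tfrac1\theta\bigr)=\mu\bigl(s_2>\tfrac12,\ 0<s_1<\tfrac1\theta\bigr)=0.
\end{equation}

Next we adapt the undercutting argument used for the classical game (cf.\ \cite{js}). Suppose that the square $(0,1/2]^2$ has positive measure, and let $b>0$ be the essential supremum of $\min\{s_1,s_2\}$ on it. For $0<b'<b$ the square $G=(b',1/2]^2$ has positive measure. For each firm, consider the deviation that replaces its bids in $(b',1/2]$ by $b'$. Outside $G$ the firm loses nothing, since by (\ref{null}) the rival's bid is then almost surely at most $b'$.

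On $G$, let $s_-\leqslant s_+$ be the two bids. The two equilibrium profits add up to $f((1-\theta)s_-+\theta s_+)$. The profits from the two unilateral deviations add up to
\[
f((1-\theta)b'+\theta s_+)+f((1-\theta)b'+\theta s_-).
\]
On $[0,1/2]$ the function $f$ is increasing with slope at most $4$, and $s_-\leqslant b$ almost surely. So the two gains add up to at least $\mu(G)\bigl(f(b')-4(b-b')\bigr)$. This is positive for $b'$ close to $b$, a contradiction.

Thus $\mu((0,1/2]^2)=0$. By (\ref{null}), a bid in $(0,1/2]$ therefore almost surely meets a nonpositive bid. Consequently all positive bids earn zero almost surely.

\item \emph{Optimality of the measurements.} By Naimark's theorem, $E_j$ is the compression of a projection-valued measure on a larger space. Every measurement on the larger space compresses to a strategy, so we may assume that $E_1$ and $E_2$ are projection-valued. Let
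\[
\hat V_1=\int v(s_1,s_2)\,d(E_1\otimes E_2),\qquad\hat V_2=\int v(s_2,s_1)\,d(E_1\otimes E_2),
\]
and let $K_j$ be the matrix of $\hat V_j|\Psi\rangle$. Then $w_j=\tr(M^\dag K_j)$. Put $P_1=E_1((0,\infty))$ and $P_2=E_2((0,\infty))^T$. Step 1 and (\ref{signs}) give
\begin{equation}\label{PK}
P_1K_1=0,\qquad K_2P_2=0,\qquad w_1\leqslant\|MP_2\|^2,\qquad w_2\leqslant\|P_1M\|^2.
\end{equation}

For a contraction $L$, firm 1 may deviate to
\[
I\mapsto L^\dag E_1(I)L+\delta_1(I)(\id-L^\dag L),
\]
where $\delta_1$ is the point mass at the bid $1$, which earns nothing. Take $L=\id+(\e^{-\varepsilon\zeta}-1)|g\rangle\langle g|$, where $g$ is a unit vector, $\varepsilon>0$ and $\zeta\in\{1,i,-i\}$. The resulting payoff is
\[
\langle\Psi|(L^\dag\otimes\id)\hat V_1(L\otimes\id)|\Psi\rangle=w_1-2\varepsilon\operatorname{Re}\bigl(\bar\zeta\,\langle g|K_1M^\dag|g\rangle\bigr)+O(\varepsilon^2).
\]
It cannot exceed $w_1$, so $\langle g|K_1M^\dag|g\rangle$ is real and nonnegative for all $g$. Arguing in the same way for firm 2, we get
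\begin{equation}\label{Y}
Y_1:=K_1M^\dag=MK_1^\dag\geqslant0,\qquad Y_2:=M^\dag K_2=K_2^\dag M\geqslant0.
\end{equation}
These are instances of the optimality conditions of quantum detection theory \cite{ykl}; see \cite{weizhang} for finite games.

\item \emph{An exclusive pair above the payoffs.} Let $Q$ project onto the closure of $\ran K_1^\dag$, so that $K_1=K_1Q$. By (\ref{PK}) and (\ref{Y}), $P_1MK_1^\dag=P_1K_1M^\dag=0$, and hence $P_1MQ=0$. If the equilibrium is loss-free, then $0\leqslant v\leqslant1$ almost surely, and $\|K_1\|^2=\int v(s_1,s_2)^2d\mu\leqslant w_1$. The Cauchy--Schwarz inequality gives $w_1=\tr((MQ)^\dag K_1)\leqslant\|MQ\|\sqrt{w_1}$. Altogether,
\begin{equation}\label{Q}
P_1MQ=0,\qquad w_1\leqslant\|MQ\|^2,\qquad w_2\leqslant\|P_1M\|^2.
\end{equation}
By (\ref{upper}), $(w_1,w_2)\in\mathcal R$.
\end{enumerate}
Together with Lemma~\ref{exclusive} and (\ref{strategy}), this gives our basic result.

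\begin{theorem}\label{main}
In both schemes, and for all $0\leqslant c<a$, the payoff profiles of the loss-free equilibria form exactly the set $\mathcal R$. For $c=0$ these are all the equilibrium payoff profiles.
\end{theorem}

\subsection{The Li--Du--Massar scheme}
Here $\lambda_n=(1-t)t^n$ with $t=\tanh^2\gamma$, and $t\geqslant1/2$ is equivalent to $\sinh\gamma\geqslant1$. Let $C_t$ be the set of all numbers $\lambda(S)$. It satisfies
\[
C_t=tC_t\cup(1-t+tC_t),
\]
and it is the only nonempty compact set that does so \cite{hutchinson}. For $t\geqslant1/2$ it follows that $C_t=[0,1]$. For $t<1/2$, $C_t$ is the Cantor set obtained from $[0,1]$ by repeatedly keeping the two outer parts of relative length $t$. It has measure zero and Hausdorff dimension $\ln2/\ln(1/t)$ \cite{hutchinson}. Its gaps are the intervals
\begin{equation}\label{gap}
\{\lambda(T_1)+t^nr:\ t<r<1-t\},
\end{equation}
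where $n\geqslant0$ and $T_1,T_2$ partition $\{0,\dots,n-1\}$.

\subsubsection*{Nash equilibrium analysis}
If $t\geqslant1/2$, the splits fill the segment from $(0,1)$ to $(1,0)$. Then $\mathcal R$ is the triangle $w_1,w_2\geqslant0$, $w_1+w_2\leqslant1$, which contains the payoff profile of every equilibrium.

Let $t<1/2$. At a point of an arc of level $k$, the two coordinates add up to $1-d_k(z)$, where
\begin{equation}\label{deficit}
d_k(z)=\lambda_k+\lambda_{k+1}-z-\frac{\lambda_k\lambda_{k+1}}z=\frac{(\lambda_k-z)(z-\lambda_{k+1})}z.
\end{equation}
This vanishes only at the ends of the arc. Since efficient equilibria are loss-free, their payoff profiles are exactly the splits.

To describe the rest of $\mathcal R$, fix a point $w=\lambda(T_1)+t^nr$ of the gap (\ref{gap}). Let $\delta_-$ and $\delta_+$ be its distances from the left and right ends of the gap. Suppose that an arc of level $k$ has a point with first coordinate $w$. The first coordinates of the ends of the arc belong to $C_t$, so they lie on opposite sides of the gap. It follows that
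\[
\lambda_{k+1}+\delta_-\leqslant z\leqslant\lambda_k-\delta_+.
\]
It also follows that $k\leqslant n$, because two index sets that agree on $\{0,\dots,n\}$ give points of $C_t$ on the same side of (\ref{gap}). The function $d_k$ is concave, so $d_k(z)$ is at least the smaller of
\[
d_k(\lambda_{k+1}+\delta_-)=\delta_-\left(\frac1{t+\delta_-/\lambda_k}-1\right),\qquad d_k(\lambda_k-\delta_+)=\delta_+\left(1-\frac t{1-\delta_+/\lambda_k}\right).
\]
Both expressions increase with $\lambda_k$, so over $k\leqslant n$ they are smallest at $k=n$. For $k=n$ both are attained at first coordinate $w$. The first is attained by $S_2=T_2$, $z=t^n(r-t^2)$, and the second by $S_1=T_1$, $z=t^nr$. The highest point of an arc above $w$ therefore has second coordinate
\begin{equation}\label{Phi}
\Phi(\lambda(T_1)+t^nr)=\lambda(T_2)+t^n\max\left\{\frac{t(1-t)^2}{r-t^2},\ t^2+\frac{t(1-t)^2}r\right\}.
\end{equation}
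For $w\in C_t$ we put $\Phi(w)=1-w$. The right side of (\ref{Phi}) decreases in $r$ and equals $1-w$ at both ends of the gap. Thus $\Phi$ is decreasing on $[0,1]$, and $\mathcal R$ is the region under its graph. The fixed point of $\Phi$ is the root of $r(r-t^2)=t(1-t)^2$ in the central gap $(t,1-t)$. We collect these facts.

\begin{theorem}\label{ldmtheorem}
Consider the Li--Du--Massar scheme with measurement strategies, $\gamma>0$ and $0\leqslant c<a$.
\begin{enumerate}
\item If $\sinh\gamma\geqslant1$, the equilibrium payoff profiles are all the pairs $w_1,w_2\geqslant0$ with $w_1+w_2\leqslant1$.
\item If $\sinh\gamma<1$, the payoff profiles of efficient equilibria are the pairs $(w,1-w)$ with $w$ in the Cantor set $C_t$, of dimension $\ln2/\ln\coth^2\gamma$. In particular, $(1/2,1/2)$ is not an equilibrium payoff profile.
\item If $\sinh\gamma<1$, the payoff profiles of loss-free equilibria are the pairs with $0\leqslant w_1\leqslant1$ and $0\leqslant w_2\leqslant\Phi(w_1)$. Among them, the largest value of $\min\{w_1,w_2\}$ is $\frac12\bigl(t^2+\sqrt{t^4+4t(1-t)^2}\bigr)$.
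\end{enumerate}
\end{theorem}

The threshold $\sinh\gamma=1$ means one photon per mode on average. The same threshold governs the deterministic conversion of $|\Psi\rangle$ into a Bell pair by local operations and classical communication \cite{fong}. Our firms do not communicate, and above the threshold they need only count photons.

We turn to symmetric loss-free equilibria. Using the same dilation and the same basis for both firms, we have $M^T=M$ and $P_2=P_1^T$. By (\ref{signs}) and the absence of losses, $v(s_1,s_2)=0$ almost surely on $\{s_2\leqslant0\}$. Hence $K_1=K_1P_2$, so $Q\leqslant P_2$ and $Q^T\leqslant P_1$. Now (\ref{Q}) gives $Q^TMQ=0$.

The matrices $Q^TM=(MQ)^T$ and $MQ$ have the same singular values. So (\ref{product}) applies with $\beta_j=\alpha_j$, and
\[
\prod_{j<k}\alpha_j\leqslant\prod_{j<k}\sqrt{\lambda_{2j}\lambda_{2j+1}}\qquad\text{for every }k.
\]
For nonincreasing positive sequences, such inequalities between partial products imply the same inequalities between partial sums \cite{moa}. Therefore
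\begin{equation}\label{symbound}
w_1\leqslant\sum_j\alpha_j\leqslant\sum_{j\geqslant0}\sqrt{\lambda_{2j}\lambda_{2j+1}}=\frac{\sqrt t}{1+t}=\frac12\tanh2\gamma.
\end{equation}

To attain this bound we pair consecutive photon numbers, as in the pseudospin construction of \cite{pseudospin}. Let
\[
|\phi_j\rangle=\frac{t^{1/4}|2j\rangle+i|2j+1\rangle}{\sqrt{1+\sqrt t}},\qquad A=B=\sum_{j\geqslant0}|\phi_j\rangle\langle\phi_j|.
\]
Every $|\phi_j\rangle|\phi_k\rangle$ is orthogonal to $|\Psi\rangle$, and $\phi_j$ has probability $\sqrt t\,\lambda_{2j}$. Thus (\ref{strategy}) is a symmetric equilibrium with equality in (\ref{symbound}). Scaling $A$ and $B$ gives all smaller payoffs.

\begin{theorem}\label{symmetric}
In the Li--Du--Massar scheme with measurement strategies, the payoffs of symmetric loss-free equilibria fill the interval $[0,\frac12\tanh2\gamma]$. In the original units the best of them is $\frac18(a-c)^2\tanh2\gamma$. In particular, no symmetric equilibrium is efficient.
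\end{theorem}

Let us compare these payoffs with those of simpler strategies. Consider an equilibrium in ordinary mixed strategies with $w_1>0$. Almost every bid of firm 1 must then earn $w_1$, whereas its positive bids earn zero. So $\mu(s_1>0)=0$, and $w_2=0$ by (\ref{signs}). The negative conclusion of \cite{fs} thus extends to mixed strategies.

Suppose next that both equilibrium strategies are diagonal in the photon number basis. Given the common photon number, the firms then play a mixed equilibrium. One of them earns nothing when this number is $0$, so its payoff is at most $1-\lambda_0=t$. The split with $S=\{0\}$ attains this bound when $t\leqslant1/2$.

The results are compared in Table~\ref{table}. For weak entanglement, photon counting can give both firms only about $\gamma^2$, while measurements of superpositions give about $\gamma$. For $t=1/3$, the set $C_t$ is the middle-thirds Cantor set, and the first four rows of the table read $0$, $1/3$, $\sqrt3/4$ and $4/9$.

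\begin{table}[ht]
\centering
\caption{Largest value of $\min\{w_1,w_2\}$ in the Li--Du--Massar scheme, in units of $(a-c)^2/4$, with $t=\tanh^2\gamma$.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Nash equilibria&Largest value\\
\hline
in pure or mixed strategies&$0$\\
based on photon counting&$\min\{t,1/2\}$\\
symmetric and loss-free&$\sqrt t/(1+t)$\\
loss-free, for $t<1/2$&$\frac12\bigl(t^2+\sqrt{t^4+4t(1-t)^2}\bigr)$\\
all, for $t\geqslant1/2$&$1/2$\\
\hline
\end{tabular}
\end{table}

\subsection{The two-qubit scheme}
Now there is only one arc. The set $\mathcal R$ consists of the segments $[0,1]\times\{0\}$ and $\{0\}\times[0,1]$ and the region
\begin{equation}\label{qubitregion}
0\leqslant w_1,w_2\leqslant\cos^2\gamma,\qquad w_1w_2\leqslant\sin^2\gamma\cos^2\gamma.
\end{equation}
In this scheme we can show that equilibria with losses add no further payoff profiles.

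\subsubsection*{Nash equilibrium analysis}
Take any equilibrium. If one payoff is zero, the profile lies in $\mathcal R$, so assume that $w_1,w_2>0$. By (\ref{upper}) and (\ref{PK}), it suffices to prove that $P_1MP_2=0$.

\begin{enumerate}
\item \emph{Ties earn zero almost surely.} This is clear for a tie at $0$, and it has been shown for positive bids. If firm 1 raises all its negative bids by $\varepsilon\downarrow0$, then by bounded convergence its gain tends to $-\frac12\int_{s_1=s_2<0}f(s_1)\,d\mu$. Since $f$ is negative there, ties at negative bids have probability zero.

\item \emph{The operator $W=K_1K_2^\dag$ has spectral radius zero.} Divide $\Omega$ into finitely many consecutive intervals $I_1,\dots,I_m$, where $I_m=[1,\infty)$ and the others have length at most $\varepsilon$. The block $E_1(I_i)K_1E_2(I_j)^T$ has squared norm $\int_{I_i\times I_j}v(s_1,s_2)^2d\mu$. It vanishes for $i>j$ and for $i=j=m$. Likewise, the corresponding block of $K_2$ vanishes for $i<j$.

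Hence $K_1$, $K_2^\dag$ and $W$ are block upper triangular. The spectral radius of $W$ is at most the largest norm of its diagonal blocks, and so at most
\[
\|K_2\|\left(\int_{|s_1-s_2|\leqslant\varepsilon}v(s_1,s_2)^2\,d\mu\right)^{1/2}.
\]
By step 1, this tends to zero with $\varepsilon$.

\item \emph{The positive bids are exclusive.} Let $\mathcal M=\ran M$, a space of dimension two, and let $N$ be the Moore--Penrose inverse of $M$. By (\ref{Y}), $\ran Y_1\subset\mathcal M$ and $\ran Y_2\subset\ran M^\dag$. The operator $Z=N^\dag Y_2N\geqslant0$ has range in $\mathcal M$ and satisfies $M^\dag Z=Y_2N$ and $M^\dag ZM=Y_2$. Thus
\[
WM=K_1Y_2=K_1M^\dag ZM=Y_1ZM.
\]
So $\mathcal M$ is invariant under $W$, and $W=Y_1Z$ on $\mathcal M$. Step 2 gives $\tr(Y_1Z)=0$, and positivity gives $Y_1Z=0$. Neither factor is zero, because $\tr Y_j=w_j>0$. Their ranges are therefore two orthogonal lines that span $\mathcal M$.

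Let $g\in\ran P_1$. By (\ref{PK}) and (\ref{Y}), $Y_1g=0$, so the component of $g$ in $\mathcal M$ lies in $\ran Z$. Hence $M^\dag g\in\ran Y_2$. Since $P_2Y_2=0$, again by (\ref{PK}) and (\ref{Y}), we get $P_2M^\dag g=0$. This proves $P_1MP_2=0$.
\end{enumerate}
In view of Theorem~\ref{main}, we obtain a complete description.

\begin{theorem}\label{qubit}
In the two-qubit scheme with measurement strategies, $0<\gamma<\pi/4$ and $0\leqslant c<a$, the set of all equilibrium payoff profiles is the union of the region (\ref{qubitregion}) and the segments $[0,1]\times\{0\}$ and $\{0\}\times[0,1]$. In the original units, the largest payoff that both firms can obtain in one equilibrium is $\frac18(a-c)^2\sin2\gamma$.
\end{theorem}

In pure strategies this common payoff jumps from $0$ to $(a-c)^2/8$ at $\gamma=\pi/4$ \cite{fs}. With measurements it rises continuously to the same value.

\section{Conclusions}
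The one-sided equilibria of Fr\c{a}ckiewicz and S\l adkowski turn into equilibria profitable for both firms once the firms may measure the entangled state. Any positive amount of entanglement suffices for this. In the Li--Du--Massar scheme, an equal division of the whole monopoly profit becomes possible at the finite value $\gamma=\ln(1+\sqrt2)$, although the firms must then use different strategies. Below that value the whole profit can still be collected, but only in proportions from a Cantor set.

The price rule and the state have separate roles. The price rule creates the monopoly equilibria, and the state limits how the firms can alternate between them. We do not claim an advantage over a trusted mediator, who could select those equilibria by a public lottery. Our results say what the firms can achieve with the scheme's own state and nothing else.

One case remains open. In the Li--Du--Massar scheme with $c>0$, we have not decided whether equilibria with sales below cost can give inefficient payoff profiles outside $\mathcal R$ when $\sinh\gamma<1$, or symmetric payoffs above the bound (\ref{symbound}). The threshold, the Cantor set of efficient divisions and Theorem~\ref{qubit} do not depend on the answer.

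\end{document}
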